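# How Many Steps Does Local Monotonicity Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric Markov chain is monotonic if raising a parameter locally improves the next step at every state. This paper determines what is gained by looking $k$ steps ahead, at the states visited every $k$ steps. For simple chains on closed boxes inside the open unit cube, the threshold is $k=3$. We give a monotonic random walk with $O(n^2)$ states such that simple chains that pass the one-step or two-step check, and approximate the walk within $1/(10n^2)$, need $2^{\Omega(n^{1/3}/\log n)}$ states in total, even if the box is split. In contrast, every simple chain that is monotonic on a box in $[a,1-a]^d$ can be turned into an $\varepsilon$-close simple chain that passes the three-step check on that box, in time polynomial in its size, $1/a$ and $1/\varepsilon$. For no fixed $k$ can the error be removed in general.

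## 1 Introduction

Parametric Markov chains (pMCs) model probabilistic systems whose transition probabilities are not known exactly. Their analysis becomes much easier when the probability of reaching a target is monotonic in the parameters, as the extreme values on a box are then attained at two known corners. Deciding monotonicity is, however, coETR-complete (see [5]).

Spel, Junges and Katoen [20] therefore proposed a sufficient criterion, *local monotonicity*. At each state, one differentiates the outgoing transition probabilities while keeping the reachability probabilities of the successors fixed, and requires a non-negative result. The criterion misses some monotonic chains. As remedies, they suggest a closer integration with region verification, partial state elimination, and a multi-step version of the criterion.

This paper asks how far such remedies can go. We allow the chain to be replaced by *any* other simple chain with nearly the same reachability probabilities, and we ask how large the replacement must be to pass the check. The $k$-step check is made at the states that can be visited after a multiple of $k$ steps, which is all that soundness needs. There are three results, all for simple pMCs.

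- **Two steps do not suffice (Theorem 1).** A random walk on the complete bipartite graph with unreliable edges is monotonic and has $O(n^2)$ states. Approximating it within $1/(10n^2)$ by chains that pass the one-step or two-step check takes $2^{\Omega(n^{1/3}/\log n)}$ states. These chains may have cycles, and a different one may be used on each box of a cover of the parameter region. For a variant of polynomial size, the bound holds for error $0.49$, although a constant achieves error $0.5$.
- **Three steps suffice (Theorem 2).** Every chain that is monotonic on a box in $[a,1-a]^d$ has an $\varepsilon$-approximation on that box that passes the three-step check. It can be computed in time polynomial in the size of the chain, $1/a$ and $1/\varepsilon$.
- **Approximation is necessary (Proposition 1).** For every $k$, some monotonic chain with one parameter has no exact equivalent, of any size, that passes the $k$-step check on an interval around $1/2$.

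So, up to approximation and polynomial overhead, the third step takes the criterion from exponentially incomplete to complete, and further steps add nothing. Theorem 2 can also be read as a result on partial state elimination: with cubic transition functions, the original one-step criterion can be made to hold at every state.

These results concern what the criterion can express. Theorem 2 is not a procedure for deciding monotonicity, and its polynomial has a large degree. (All proofs are given in the appendix.)

## 2 Preliminaries and Problem Statement

Logarithms are to base 2. A *box* is a product of closed intervals of positive length that lies in $(0,1)^d$.

A *pMC* $\mathcal M$ has a finite set of states, an initial state $s_I$, and a transition matrix $P_p$ whose entries are polynomials in the parameters $p=(p_1,\dots,p_d)$. Two states, the target $\top$ and the failure state $\bot$, are absorbing. We call them *sinks* and assume that every state can reach a sink. We write $|\mathcal M|$ for the number of states and $\|\mathcal M\|\ge d$ for the encoding length.

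**Definition 1 (Simple pMC).** A state *tosses* $p_j$ if it moves to one state with probability $p_j$ and to another with probability $1-p_j$. A pMC is *simple* if every state either tosses a parameter or has constant rational transition probabilities.

Let $v_p(s)$ be the probability of reaching $\top$ from $s$. The *solution function* is $f_{\mathcal M}(p)=v_p(s_I)$. We call $\mathcal M$ *monotonic* on $R$ if $\partial_jf_{\mathcal M}\ge0$ on $R$ for all $j$. Decreasing parameters are covered by exchanging $p_j$ and $1-p_j$.

**Definition 2 ($k$-local monotonicity).** A *checkpoint* is a state reachable from $s_I$ by a path whose length is a multiple of $k$. The pMC is *$k$-locally monotonic* on $R$ if
$$D_{k,j}(s,p):=\sum_t\partial_j\big(P_p^k(s,t)\big)\cdot v_p(t)\ \ge\ 0$$
for all checkpoints $s$, all $j$, and all $p\in R$.

For $k=1$ this is the criterion of [20, Def. 5 and Thm. 2]. The quantity $D_{k,j}$ is introduced in the appendix of that paper. Since $D_{k,j}=\sum_{i<k}P_p^iD_{1,j}$, a 1-locally monotonic pMC is $k$-locally monotonic for every $k$. The soundness theorem of [20] carries over.

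**Lemma 1.** *A simple pMC that is $k$-locally monotonic on a box is monotonic on that box.*

*Example 1.* Toss $p$ exactly $K$ times, with $K$ odd, and move to $\top$ if the number of heads is odd. The solution function $\frac12+\frac12(2p-1)^K$ is monotonic. For $K=3$ the chain is not 1-locally monotonic, because a final head can lead to $\bot$. It is 3-locally monotonic, as its only checkpoints are $s_I$ and the sinks.

**Proposition 1.** *Let $K>k$ be odd, and let $R$ be a box in $(0,1)$ with $\frac12$ in its interior. No simple pMC that is $k$-locally monotonic on $R$ has the solution function $\frac12+\frac12(2p-1)^K$.*

We therefore allow an error. Two pMCs are *$\varepsilon$-close* on $R$ if their solution functions differ by at most $\varepsilon$ on $R$.

**Problem statement.** For which $k$ is every simple pMC that is monotonic on a box $R\subseteq[a,1-a]^d$ $\varepsilon$-close on $R$ to a $k$-locally monotonic simple pMC of size polynomial in $\|\mathcal M\|$, $1/a$ and $1/\varepsilon$?

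## 3 Two Steps Do Not Suffice

**The walk.** The pMC $\mathcal W_n$ has a parameter $p_e$ for each edge $e$ of the complete bipartite graph $K_{n,n}$. It starts at a uniformly chosen left vertex. In each round it stops with probability $1/(n^3+1)$, moving to $\top$ if it is at a right vertex and to $\bot$ otherwise. If it does not stop, it picks an incident edge $e$ uniformly, and crosses it with probability $p_e$ or stays put with probability $1-p_e$.

This is a simple pMC with $2n^2+2n+3$ states, and each parameter is tossed at two of them. Put $\lambda_n=\frac12-\frac3{8n^2}$. The simple pMC $\mathcal W'_n$ runs $\mathcal W_n$ exactly $n^5$ times and moves to $\top$ if at least a fraction $\lambda_n$ of the runs reach the target. It has polynomial size. Let $R_n=[n^{-6},1-n^{-6}]^{n^2}$.

**Theorem 1.** *The pMCs $\mathcal W_n$ and $\mathcal W_n'$ are monotonic on $R_n$. Let boxes $B_1,\dots,B_r\subseteq R_n$ cover $R_n$. For each $i$, let $\mathcal N_i$ be a simple pMC that is 2-locally monotonic on $B_i$ and $\frac1{10n^2}$-close to $\mathcal W_n$ on $B_i$. Then*
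$$\sum_i|\mathcal N_i|\ \ge\ 2^{\Omega(n^{1/3}/\log n)}.$$
*The same bound holds if instead each $\mathcal N_i$ is $0.49$-close to $\mathcal W'_n$ on $B_i$.*

The proof has three parts. First, the walk distinguishes two kinds of graphs. For an edge set $x$, let $\tilde x\in R_n$ have coordinate $1-n^{-6}$ on $x$ and $n^{-6}$ elsewhere. An *odd graph* is the set of monochromatic edges under a 2-colouring of the vertices in which both colour classes have odd size.

**Lemma 2.** *Both $\mathcal W_n$ and $\mathcal W'_n$ are monotonic on $R_n$. For large $n$, every perfect matching $x$ and every odd graph $y$ satisfy*
$$f_{\mathcal W_n}(\tilde x)>\lambda_n+\tfrac1{10n^2},\qquad f_{\mathcal W_n}(\tilde y)<\lambda_n-\tfrac1{10n^2},$$
*as well as $f_{\mathcal W_n'}(\tilde x)>0.99$ and $f_{\mathcal W_n'}(\tilde y)<0.01$.*

**From derivatives to differences.** Local monotonicity is a condition on derivatives, whereas $\tilde x$ and $\tilde y$ are far apart. For two steps this gap can be bridged, because the trapezoid rule is exact for the derivative of a quadratic polynomial. This is the only place where $k\le2$ is used.

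**Lemma 3.** *Let $\mathcal N$ be a simple pMC with $m$ states that is 2-locally monotonic on a box $B$. Its checkpoints can be extended to a set $S$ of $O(m^3)$ nodes with values $v_p(s)$ such that every non-sink node $s$ has a set $\mathrm{ch}(s)\subseteq S$ of at most four children and a set $\mathrm{par}(s)$ of at most three parameters, and the following hold.*

1. *From every node, a sink can be reached along children.*
2. *If $x,y\in B$ and $x_j\le y_j$ for all $j\in\mathrm{par}(s)$, then some distribution $q$ with support $\mathrm{ch}(s)$ satisfies*
$$v_x(s)-v_y(s)\le\sum_tq(t)\,\big(v_x(t)-v_y(t)\big).$$

**Local maxima.** By Lemma 3, the difference $v_x-v_y$ can have a strict local maximum only at a node with a parameter in which $x$ exceeds $y$. On a small set of nodes this cannot be arranged for all matchings and odd graphs.

**Lemma 4.** *Let $n$ be large and $w=\lfloor n^{1/3}/\log n\rfloor$. Let $X$ be a family of at least $2^{-w}n!$ perfect matchings, and let $Y$ consist of the odd graphs that contain $\bigcap X$. Let $S$ be a non-empty set of size at most $2^w$. Give each $s\in S$ a set $\mathrm{ch}(s)\subseteq S$ of size at most four and a set $\mathrm{par}(s)$ of at most three edges. Then for all $\alpha\colon X\times S\to\mathbb R$ and $\beta\colon Y\times S\to\mathbb R$, there are $x\in X$, $y\in Y$ and $s\in S$ such that $\mathrm{par}(s)\cap x\subseteq y$ and*
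$$\alpha(x,t)-\beta(y,t)\le\alpha(x,s)-\beta(y,s)\quad\text{for all }t\in\mathrm{ch}(s).$$

*Remark 1.* The algorithm of [20] establishes local monotonicity by an order test (Lem. 1 there). The successors of $s$ must be totally ordered by their values throughout the box. For each parameter, the transition probabilities must increase on an upper segment of this order and decrease on the rest.

Under this test, $p\mapsto\sum_tP_p(s,t)v_x(t)$ is non-decreasing on the box for every fixed $x$ in the box. So item 2 of Lemma 3 holds with $q=P_y(s,\cdot)$. Hence Theorem 1 also holds for pMCs with transition functions of arbitrary degree, provided that their non-zero transitions stay positive on the box and each state passes the order test, has at most four successors and involves at most three parameters.

## 4 Three Steps Suffice

**Theorem 2.** *Let $1/a$ and $1/\varepsilon$ be positive integers, and let $\mathcal M$ be a simple pMC that is monotonic on a box $R\subseteq[a,1-a]^d$. In time polynomial in $\|\mathcal M\|$, $1/a$ and $1/\varepsilon$, one can construct a simple pMC that is 3-locally monotonic on $R$ and $\varepsilon$-close to $\mathcal M$ on $R$.*

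The theorem applies to $\mathcal W_n$ and $\mathcal W_n'$ on $R_n$, so the gap between two and three steps is exponential.

Fix $\mathcal M$ and $R$, and write $f=f_{\mathcal M}$. From now on, $p$ ranges over $R$. We first approximate $f$ on thin slabs, where one step is enough. We then glue the slabs together with a cubic coin.

### 4.1 Programs

A *gate* is a state that tosses one parameter up to three times and then draws its successor from a constant distribution, which may depend on the outcomes. A *program* is a pMC whose non-sink states are gates. It *succeeds* if it reaches $\top$. We use the name of a program for its solution function too.

The *slope* of a gate $s$ that tosses $p_j$ is $D_{1,j}(s,p)$. A gate is *ordered* if it tosses at most once and its slope is non-negative on $R$. A program is ordered if all its gates are.

To *sample* a program $h$ is to run $N$ copies of it in a row, count the successes, and continue at a state $t_i$ determined by the count $i$. We call $i/N$ the *mean*. By Hoeffding's inequality, the mean differs from $h(p)$ by $\xi$ or more with probability at most $2e^{-2N\xi^2}$.

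**Lemma 5.**

1. *A program whose slopes are non-negative on $R$ can be unfolded into a simple pMC that is 3-locally monotonic on $R$. This preserves the solution function and multiplies the number of states by a constant.*
2. *If $h$ is ordered and $v_p(t_0)\le\dots\le v_p(t_N)$ on $R$, then the $O(N^2|h|)$ gates used for sampling $h$ are ordered.*

For an interval $I$ and a state $t$, the state $\mathrm{guard}(h,I,t)$ samples $h$. It moves to $\bot$ if the mean is below $I$, to $t$ if the mean is in $I$, and to $\top$ otherwise. If $h$ is ordered, its gates are ordered, whatever $t$ is. Its value is $\Gamma_{h,I}(v_p(t))$, where
$$\Gamma_{h,I}(z)=\Pr[\text{mean above }I]+\Pr[\text{mean in }I]\cdot z .$$

### 4.2 Approximating on thin slabs

Let $Z=(p_1+\dots+p_d)/d$. It is computed by an ordered program that tosses a uniformly chosen parameter.

Where $Z$ is close to a known number $c$, each $p_j$ is close to $dc-\sum_{i\ne j}p_i$. So $p_j$ can be estimated twice, once by an increasing and once by a decreasing function of $p$. Comparing the two estimates lets an ordered program read a rounded value of $p_j$ and branch on it freely.

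**Lemma 6.** *There is a positive integer $C$, polynomial in $\|\mathcal M\|/a$, with the following property. Let $1/\delta$ be an integer with $\delta\le a/(144d^2)$, and let $c\in[0,1]$ be a multiple of $\delta$. Then there is an ordered program $g_c$, of size polynomial in $\|\mathcal M\|/(a\delta)$, such that $|g_c-f|\le C\delta^2$ wherever $|Z-c|\le5\delta$.*

It is essential that the error is much smaller than the thickness of the slab. This leaves room to make neighbouring slabs agree almost exactly.

Fix such a $\delta$ with $\delta\le\varepsilon/(8C)$, and put $\gamma=\delta/(8d)$. All sampling outside the programs $g_c$ uses one odd sample size $N$, chosen at the end. Put
$$\nu=2\exp\big(-2N(\gamma/16)^6\big).$$
This bounds the probability that a mean is off by $(\gamma/16)^3$ or more. We take $N$ large enough that $\nu\le C\delta^2$.

**Lemma 7.** *There is a function $\Phi\colon R\to[0,1]$ with $|\Phi-f|\le\varepsilon/2$ such that, for every multiple $c\in[0,1]$ of $\delta$, an ordered program $e_c$ of size polynomial in $N\|\mathcal M\|/(a\delta)$ satisfies $|e_c-\Phi|\le2\nu$ wherever $|Z-c|\le\delta$.*

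### 4.3 Gluing with a cubic coin

Suppose that two states have the correct value on two overlapping intervals of $p_j$, and that both are guarded. The left one then saturates at 1 to the right of its interval. The right one saturates at 0 to the left of its interval. Outside the overlap, the right state is therefore the *worse* one.

We want to choose the right state when $p_j$ is large. Yet local monotonicity demands that the probability of choosing it *decreases* on both sides of the overlap. A cubic polynomial reconciles these demands.

*Example 2.* The function $3z-z^3$ has the sign of $z$ on $(-\sqrt3,\sqrt3)$, but it is decreasing for $|z|\ge1$. Take a coin whose bias away from $\frac12$ is proportional to this function. A majority vote over many tosses reveals on which side of the overlap $[-1,1]$ the point $z$ lies. Each single toss has a non-positive derivative outside the overlap. Inside the overlap, the choice does not matter.

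**Lemma 8.** *Let $\Psi\colon R\to[0,1]$, and fix $j$. Suppose that for every rational $\theta$ there is a state $t_\theta$ whose value is within $\eta$ of $\Psi$ wherever $|p_j-\theta|\le\gamma$. Put $\eta'=\eta+33\nu\log(1/\gamma)$. By adding $O(N^2\gamma^{-11})$ gates and using $O(\gamma^{-11})$ of the states $t_\theta$, one obtains a state whose value is within $\eta'$ of $\Psi$ on all of $R$. The new gates create no cycle and have slope at least $-2\eta'$.*

### 4.4 Assembling the chain

We apply Lemma 8 to one parameter after the other. Only the partial sum of the estimated parameters has to be remembered, so the size stays polynomial. The slopes that result may be negative, but only by an amount exponentially small in $N$. This is easily repaired.

**Lemma 9.** *Let $s_1,\dots,s_T$ be gates with slope at least $-\tau$ on $R$. Suppose that each $s_i$ leads only to gates $s_l$ with $l>i$ or to other states, called exits, from which no $s_l$ is reachable. Then these gates can be replaced by $O(T^2)$ gates with non-negative slopes on $R$, so that the value of each $s_i$ changes by at most $\tau T$.*

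Theorem 2 follows from Lemmas 5–9. Before it is unfolded, the final program is a pMC with cubic transition functions that satisfies [20, Def. 5] at every state.

## 5 Related Work

*Monotonicity of pMCs.* The criterion and the multi-step derivative are due to Spel, Junges and Katoen [20]. They later combined it with parameter lifting [17] and region splitting [21]. Engelen, Pérez and Rao [5] construct pMCs for derivatives and reduce monotonicity to a comparison of two states. Mertens, Quatmann and Katoen [12] give compositional proof rules. Heck et al. [9] merge steps over a common parameter to tighten parameter lifting. We know of no earlier bound on the size of chains to which the criterion applies, or on the number of steps that it needs.

*Monotone circuits.* Lemma 4 follows Razborov's approximation method [18], with the test inputs used by Razborov and by Cavalar et al. [3]. The latter prove a $2^{n^{1/3-o(1)}}$ bound for monotone Boolean circuits for matching. Rao has since obtained $2^{\Omega(\sqrt n)}$ (see [10]). Real-valued monotone circuits were treated by Pudlák [16] and by Haken and Cook [8], and monotone neural networks on the solid cube by Mikulincer and Reichman [13]. These results concern acyclic models with monotone gates, so they do not apply directly here. We do not improve the bounds for circuits.

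*Borrowed techniques.* The monotonicity of $\mathcal W_n$ is an instance of Rayleigh's principle [4]. Spread families are used as in [1,11]. The Fourier estimate for matchings follows Gavinsky et al. [7]. Cycles are handled by a Collatz–Wielandt argument for monotone homogeneous maps, as in [6]. Lemma 6 is a continuous form of Berkowitz's pseudo-complements for slice functions [2], combined with rounding to shifted grids as in [19]. In Boolean circuits, slices are put together with negation gates; see [10] for a recent example. The main new ingredient is that a locally monotonic cubic coin can take the place of these negations.

## 6 Conclusion and Future Work

For simple pMCs on boxes, checked at checkpoints and up to approximation, two-step local monotonicity can require exponentially many states, while three-step local monotonicity has polynomial overhead. Region splitting does not remove the lower bound.

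Two questions remain open. One is whether some constant $k$ gives polynomial overhead when the $k$-step condition is imposed at all states of a simple pMC. Theorem 1 rules out $k\le2$. The other is whether three steps give exact equivalence at polynomial cost when all partial derivatives are at least inverse polynomial.

## A Proofs

### A.1 Proof of Lemma 1 and Proposition 1

*Proof (Lemma 1).* Differentiating $v_p=P_p^kv_p$ gives $\partial_jv_p=D_{k,j}+P_p^k\,\partial_jv_p$. The derivative vanishes at the sinks, which are reached almost surely. Iterating yields
$$\partial_jv_p(s)=\sum_{t\text{ not a sink}}\Big(\sum_{i\ge0}P_p^{ik}(s,t)\Big)D_{k,j}(t,p).\tag{1}$$
If $s$ is a checkpoint, only checkpoints $t$ contribute. ∎

*Proof (Proposition 1).* Suppose that such a pMC exists, and put $z=p-\frac12$. The coefficients in (1) are continuous in $p$. For $s=s_I$, they are positive at every non-sink checkpoint $t$.

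The left-hand side for $s=s_I$ is $O(z^{K-1})$, and all terms are non-negative. So $D_{k,1}(t,p)=O(z^{K-1})$ at every checkpoint. Applying (1) again and integrating gives $v_p=v_{1/2}+O(z^K)$ on the checkpoints.

Hence $P_p^kv_{1/2}-v_{1/2}=O(z^K)$ on the checkpoints. Its entries are polynomials of degree at most $k<K$, so they vanish. Thus $v_{1/2}$ solves the linear system whose unique solution is $v_p$. The solution function is then constant, a contradiction. ∎

### A.2 Proof of Lemma 2

For an edge $e=uv$, let $b_e$ be the difference of the unit vectors of $u$ and $v$. Put $L=\sum_ep_eb_eb_e^{\mathsf T}$. A round that does not stop has transition matrix $I-L/n$. Summing the geometric series shows that the law of the stopping vertex is given by the symmetric stochastic matrix
$$G=(I+n^2L)^{-1}.$$
Let $\chi$ be $+1$ on the left vertices and $-1$ on the right ones, and write $f=f_{\mathcal W_n}$. Then
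$$f=\frac12-\frac{\chi^{\mathsf T}G\chi}{4n},\qquad\partial_ef=\frac n4\big(b_e^{\mathsf T}G\chi\big)^2\in[0,n].$$
These formulas hold on the closed unit cube. So $\mathcal W_n$ is monotonic. So is $\mathcal W_n'$, whose solution function is an increasing function of $f$.

At the indicator vector of a perfect matching, $L\chi=2\chi$. Therefore $\chi^{\mathsf T}G\chi=2n/(1+2n^2)\le1/n$, and $f\ge\frac12-\frac1{4n^2}$.

Now consider the indicator vector of an odd graph with colour classes $U$ and $U'$. The indicators of $U$ and $U'$ are orthogonal eigenvectors of the positive definite matrix $G$, with eigenvalue 1. Their inner products with $\chi$ are odd integers. So $\chi^{\mathsf T}G\chi\ge1/|U|+1/|U'|\ge2/n$, and $f\le\frac12-\frac1{2n^2}$.

Passing from an indicator vector to $\tilde x$ or $\tilde y$ changes $f$ by at most $n^2\cdot n\cdot n^{-6}=n^{-3}$. This gives the bounds for $\mathcal W_n$ when $n>40$. By Hoeffding's inequality, the fraction of successful runs in $\mathcal W_n'$ lies on the wrong side of $\lambda_n$ with probability at most $e^{-n/50}$. ∎

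### A.3 Proof of Lemma 3

A fixed convex combination of $O(m)$ nodes can be represented by a binary tree of $O(m)$ new nodes. These have no parameters and satisfy item 2 with equality. Call the root of such a tree an *average*. Let $s$ be a non-sink checkpoint.

*Case 1: $s$ has constant probabilities.* Group the successors of $s$ by the parameter they toss, with one further group for those that toss none. That group gives an average of checkpoints. For the group of $p_j$, introduce a node with parameter $j$ and value
$$p_j\,v_p(t_j^1)+(1-p_j)\,v_p(t_j^0).$$
Its children $t^1_j$ and $t^0_j$ are the averages of the checkpoints reached by heads and by tails. Make $s$ the average of the nodes of all groups.

The derivative $D_{2,j}(s,p)$ is a positive multiple of $v_p(t_j^1)-v_p(t_j^0)$, so this difference is non-negative on $B$. Item 2 follows for the node of $p_j$, with $q=(y_j,1-y_j)$.

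*Case 2: $s$ tosses a parameter.* Each of its two successors contributes children. A successor that tosses contributes its two successors. A successor with constant probabilities contributes one average of checkpoints. This gives at most four children and three parameters.

Consider the distribution on the children when the first step uses the parameter vector $x$ and the second uses $y$. Let $q(x,y)$ be the mean of this distribution and the one with $x$ and $y$ exchanged. Then $q$ is symmetric, is affine in each argument, and has full support on $B\times B$. Also, $q(p,p)\cdot v_p=v_p(s)$.

By symmetry, the derivative of $q$ in one argument at $(p,p)$ is half the derivative of $p\mapsto q(p,p)$. Hence
$$q(x,y)\cdot v_x=v_x(s)+\tfrac12\sum_{j\in\mathrm{par}(s)}(y_j-x_j)\,D_{2,j}(s,x)\ \ge\ v_x(s),$$
$$q(x,y)\cdot v_y=v_y(s)-\tfrac12\sum_{j\in\mathrm{par}(s)}(y_j-x_j)\,D_{2,j}(s,y)\ \le\ v_y(s).$$
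Subtracting gives item 2.

Each checkpoint creates $O(m^2)$ nodes. Every new node leads to a checkpoint, and every two-step path from a non-sink checkpoint is traced by a path along children. This proves item 1. ∎

### A.4 Proof of Lemma 4

Put $\kappa=n/12$, $\ell=4w+3$ and $b=3w\log n$. A non-empty family $F$ of perfect matchings is *spread with core $K$* if

- $|K|\le w$ and every member of $F$ contains $K$, and
- every edge set $u$ disjoint from $K$ is contained in at most a fraction $\kappa^{-|u|}$ of $F$.

**Claim 1.** *Every family $H$ of at least $4^{-w}n!$ perfect matchings has a spread subfamily.*

Let $H_K$ consist of the members that contain $K$. Choose $K$ to maximise $\kappa^{|K|}|H_K|$. Maximality gives the second condition for $H_K$. Since $(n-i)!/n!\le(e/n)^i$, we have
$$4^{-w}n!\le|H|\le\kappa^{|K|}(n-|K|)!\le4^{-|K|}n!.$$
So $|K|\le w$.

**Claim 2.** *Let $F$ be spread with core $K$. For each $x\in F$, let $u(x)\subseteq x\setminus K$ have at most $\ell$ edges. Under a uniform 2-colouring of the vertices, with probability more than $1-2^{-b}$, some $u(x)$ consists of monochromatic edges only.*

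Let $\Omega\subseteq\{\pm1\}^{2n}$ be the set of colourings for which this fails, and suppose that its density $\omega$ is at least $2^{-b}$. For a vertex set $U$, put $\hat c(U)=\mathbb E_{c\in\Omega}\prod_{v\in U}c_v$.

The Bonami–Beckner inequality [14, Ch. 9] states that $\sum_U\rho^{|U|}\hat g(U)^2\le\|g\|_{1+\rho}^2$ for every real function $g$ on the cube and $0\le\rho\le1$. Taking the indicator of $\Omega$ and $\rho=1/b$ gives
$$\sum_Ub^{-|U|}\,\hat c(U)^2\le\omega^{-2/b}\le4.\tag{2}$$

Write $V(u)$ for the set of endpoints of a matching $u$. For every $x\in F$,
$$0=\mathbb E_{c\in\Omega}\prod_{vv'\in u(x)}(1+c_vc_{v'})=1+\sum_{\emptyset\ne u\subseteq u(x)}\hat c(V(u)).$$
Average this over $x\in F$, and let $\pi(u)$ be the probability that $u\subseteq u(x)$. Among the matchings $u$ of size $i$, we have $\sum_u\pi(u)\le\binom\ell i$ and $\pi(u)\le\kappa^{-i}$. At most $i!$ of them have the same set of endpoints. By Cauchy–Schwarz and (2),
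$$\sum_{|u|=i}\pi(u)\,|\hat c(V(u))|\le\Big(\binom\ell i\,\kappa^{-i}\,i!\cdot4b^{2i}\Big)^{1/2}\le2\Big(\frac{\ell b^2}\kappa\Big)^{i/2}.$$
Since $\ell b^2/\kappa=O(1/\log n)$, the sum over $i\ge1$ is less than 1. This contradiction proves Claim 2.

**Shifting the values.** For $\sigma\colon X\to[-\infty,\infty)$, define
$$A_\sigma(s,K)=\max_F\ \min_{x\in F}\big(\alpha(x,s)+\sigma(x)\big),$$
$$(T\sigma)(x)=\min_{s\in S}\ \max_{K\subseteq x,\ |K|\le w}\big(A_\sigma(s,K)-\alpha(x,s)\big).$$
Here $F$ ranges over the subfamilies of $X$ that are spread with core $K$, and an empty maximum is $-\infty$. The map $T$ is monotone, commutes with adding constants, and commutes with decreasing limits.

**Claim 3.** *Some $\sigma$, not identically $-\infty$, satisfies $\sigma\le T\sigma$.*

We first show that no real-valued $\sigma$ has $T\sigma<\sigma$ everywhere. Otherwise every $x$ has an $s$ such that $A_\sigma(s,K)<\alpha(x,s)+\sigma(x)$ for all $K\subseteq x$ with $|K|\le w$. One $s$ serves at least $4^{-w}n!$ matchings. By Claim 1, these include a spread family $F$, with core $K$ say. A member $x$ of $F$ that minimises $\alpha(x,s)+\sigma(x)$ violates the inequality.

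Now put $T'\sigma=\max(\sigma-1,\min(\sigma,T\sigma))$. This map is also monotone and commutes with adding constants. Let $\sigma_0=0$ and $\sigma_{i+1}=T'\sigma_i$. This is a non-increasing sequence of real-valued functions.

Suppose that $\sigma_r\le-1$ everywhere for some $r$, and put $\sigma=\min_{0\le i<r}(\sigma_i+i/r)$. Then
$$T'\sigma\le\min_{0\le i<r}(\sigma_{i+1}+i/r)\le\sigma-1/r.$$
So $T\sigma<\sigma$ everywhere, which we have excluded.

As $X$ is finite, the limit $\sigma$ of the sequence is therefore finite at some $x$. At every such $x$, passing to the limit gives $\sigma(x)=(T'\sigma)(x)$, and hence $\sigma(x)\le(T\sigma)(x)$. This proves Claim 3.

**Choosing $x$, $y$ and $s$.** Fix this $\sigma$ and write $A=A_\sigma$. Call $(s,K)$ *active* if $A(s,K)$ is finite. For each active pair, fix a family $F(s,K)$ that attains the maximum. The function $\sigma$ is finite on this family.

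For every $x$ with $\sigma(x)$ finite and every $t\in S$, Claim 3 provides $K(x,t)\subseteq x$ with
$$A(t,K(x,t))\ge\alpha(x,t)+\sigma(x).\tag{3}$$
In particular, there is an active pair $(s_0,K_0)$. Every core contains $\bigcap X$, by the definition of spread.

Apply Claim 2 to each active pair $(s,K)$, with
$$u(x)=\Big((\mathrm{par}(s)\cap x)\cup\bigcup_{t\in\mathrm{ch}(s)}K(x,t)\Big)\setminus K .$$
There are at most $(4n^2)^w$ active pairs. So a uniform colouring fails for one of them with probability at most $(4/n)^w<2^{-w-1}$. On the other hand, with probability $2^{-|K_0|-1}\ge2^{-w-1}$, the edges of $K_0$ are monochromatic and the colour classes are odd. Hence some odd graph $y\supseteq K_0$ fails for no active pair. It belongs to $Y$.

Among the active pairs with $K\subseteq y$, choose $(s,K)$ to maximise $A(s,K)-\beta(y,s)$. Take $x\in F(s,K)$ with $u(x)\subseteq y$. Then $\mathrm{par}(s)\cap x\subseteq y$, and $K(x,t)\subseteq y$ for each child $t$. By (3) and maximality,
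$$\begin{aligned}\alpha(x,t)+\sigma(x)-\beta(y,t)&\le A(t,K(x,t))-\beta(y,t)\\&\le A(s,K)-\beta(y,s)\\&\le\alpha(x,s)+\sigma(x)-\beta(y,s).\end{aligned}$$
Cancelling $\sigma(x)$ completes the proof. ∎

### A.5 Proof of Theorem 1

Monotonicity is part of Lemma 2. Suppose that $\sum_i|\mathcal N_i|\le2^{w/4}$, with $w$ as in Lemma 4. Then there are at most $2^w$ boxes. So some $B_i$ contains $\tilde x$ for all $x$ in a family $X$ of at least $2^{-w}n!$ perfect matchings. Apply Lemma 3 to $\mathcal N_i$ and $B_i$. For large $n$ this gives $|S|\le2^w$. Give each sink the single child $s_I$ and no parameters.

For $y\in Y$, put $y'=y\cap\bigcup X$. Since $\bigcap X\subseteq y'\subseteq\bigcup X$, the point $\tilde y'$ lies in $B_i$. It also satisfies $\tilde y'\le\tilde y$. For $x\in X$, write
$$\Delta(s)=v_{\tilde x}(s)-v_{\tilde y'}(s).$$
Lemma 2 and the closeness assumption give $\Delta(s_I)>0$, in both versions of the theorem.

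Let $\mathrm{dist}(s)$ be the distance from $s$ to the sinks along children. Choose $\xi>0$ such that $\xi|S|$ is smaller than every non-zero value of $|\Delta(s)-\Delta(t)|$, over all $x,y,s,t$. Set
$$\alpha(x,s)=v_{\tilde x}(s)-\xi\,\mathrm{dist}(s),\qquad\beta(y,s)=v_{\tilde y'}(s).$$

Take $x$, $y$ and $s$ from Lemma 4. By the choice of $\xi$, no child $t$ has $\Delta(t)>\Delta(s)$. So $s$ is not a sink, because $\Delta$ vanishes at the sinks.

Since $\mathrm{par}(s)\cap x\subseteq y'$, item 2 of Lemma 3 applies to $\tilde x$ and $\tilde y'$. It forces $\Delta(t)=\Delta(s)$ for all children $t$. But one child is closer to the sinks than $s$, and so has a larger value of $\alpha-\beta$. This contradicts Lemma 4. ∎

### A.6 Proof of Lemma 5

1. Replace each gate by an entry state that is the root of a depth-three tree of tosses, ignoring any outcomes that are not needed. Each of the eight leaves makes the constant choice. Two idle steps then lead to the entry of the chosen successor, or to the chosen sink.

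   The checkpoints are among the entries, the leaves and the sinks. At an entry, the three-step local derivative in the tossed parameter is the slope of the gate, and in all other parameters it is zero. At a leaf, the next three steps are constant.

2. Use one copy of $h$ for each pair consisting of a number of completed runs and a number of successes. For a fixed number of completed runs, the value is non-decreasing in the number of successes. So the success exit of each copy has at least the value of its failure exit. The slope of a gate in the copy is its slope in $h$ times the difference of these two values. ∎

### A.7 Proof of Lemma 6

Let $m=|\mathcal M|$.

**Smoothness.** By the Markov chain tree theorem (see [15]), $f=A/B$, where $A$ and $B$ are as follows. The sum $B$ runs over all cycle-free choices of one outgoing transition at each non-sink state, and each term is the product of the chosen probabilities. The sum $A$ consists of the terms in which the choices lead from $s_I$ to $\top$.

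Each term is a non-negative constant times at most $m$ factors of the form $p_j$ or $1-p_j$. On $[a/2,1-a/2]^d$ we therefore have $|\partial_iA|\le(2m/a)A$ and $|\partial_i\partial_jA|\le(2m/a)^2A$, and likewise for $B$. The quotient rule gives
$$|\partial_i\partial_jf|\le C_0:=24m^2/a^2$$
on this cube.

**Grids.** For $0\le r<4d$, let $G_r=\{18d\delta(r+4di):i\in\mathbb Z\}$. Its spacing is $72d^2\delta\le a/2$. Call $r$ *safe* for $p$ if every $p_j$ has distance more than $6d\delta$ from $G_r$. Each coordinate spoils at most one $r$, so at least three quarters of the values of $r$ are safe.

Fix $r$. Let $\psi$ round down to $G_r$ and then clip to $[a/2,1-a]$. It is non-decreasing. Put $q_j=\psi(p_j)$, so that $0\le p_j-q_j<72d^2\delta$. Let $U_r$ be the set of $p\in R$ for which $|Z-c|\le5\delta$ and $r$ is safe.

**Reading $q_j$.** Let $h_j=\frac1d\sum_{i\ne j}p_i$, which has an ordered program. A *read* of $q_j$ works as follows.

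- Sample $h_j$, and put $q^*=\psi\big(d(c-\text{mean})\big)$.
- Sample $p_j$, and put $q'=\psi(\text{mean})$.
- Move to $\top$ if $q'>q^*$, and to $\bot$ if $q'<q^*$. Otherwise move to an arbitrary state that may depend on $q'$.

The value of the state reached is non-decreasing in $q'$ and non-increasing in $q^*$. It is thus non-decreasing in both counts. By Lemma 5, all gates of a read are ordered, whatever the continuation is.

We have $d(c-h_j)=p_j-d(Z-c)$. So on $U_r$, if both means are off by less than $\delta$, then both arguments of $\psi$ are within $6d\delta$ of $p_j$. In that case $q'=q^*=q_j$. With sample size $N'$, a read therefore fails with probability at most $4e^{-2N'\delta^2}$.

**Available functions.** Call a function $U_r\to[0,1]$ *available* if, for every $\xi\in(0,1)$, it is within $\xi$ of an ordered program of size polynomial in $\|\mathcal M\|/(a\delta\xi)$. The function $p_j$ is available. So is $1-q_j$, by a read followed by a constant coin.

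Next, $f(q)$ is available. In $\mathcal M$, replace every toss of $p_j$ by a read of $q_j$ followed by a constant coin of bias $q'$. The result is an ordered program. Let $\mu$ be the minimum of $a/2$ and the positive constants of $\mathcal M$. A run of $\mathcal M$ at $q$ takes at most $m\mu^{-m}$ steps in expectation. So some read fails with probability at most $4m\mu^{-m}e^{-2N'\delta^2}$, which is below $\xi$ for polynomial $N'$.

In the same way, $1-f(q)$ is available, by exchanging the final states of $\mathcal M$. So is $f(q+\delta\mathbf e_j)$, by adding $\delta$ to the bias of the coins for $p_j$. Here $\mathbf e_j$ is the $j$th unit vector.

Availability is preserved by three operations.

- *Convex combinations* of at most $d+1$ functions use one constant gate.
- *Products* run one program and, on success, the other.
- *Composition with a non-decreasing map* $\varphi\colon[0,1]\to[0,1]$ whose Lipschitz constant is polynomial in $d/\delta$ samples the program and succeeds with probability $\varphi(\text{mean})$.

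Write $z^+=\max(z,0)$. If $u$ and $1-u'$ are available, then so is $(u-u')^+$: apply $z\mapsto(2z-1)^+$ to the mean of the two. Constantly many layers of these operations show that
$$H_r=\min\Big\{1,\ f(q)+\sum_j(p_j-q_j)\,\frac{\big(f(q+\delta\mathbf e_j)-f(q)\big)^+}\delta\Big\}$$
is available. In the last layer, we form the convex combination obtained by dividing by $1+d/\delta$, and then rescale and clip.

Each difference quotient is within $O(C_0d^3\delta)$ of $\partial_jf(p)$. Since $\partial_jf(p)\ge0$, the same holds for its positive part. Taylor's theorem gives $|H_r-f|=O(C_0d^6\delta^2)$. With $\xi=\delta^2$, we obtain ordered programs $W_r$ such that $|W_r-f|\le\varepsilon_1$ on $U_r$, where $\delta^2\le\varepsilon_1=O(C_0d^6\delta^2)$.

**Taking the median.** For $t\in\{\delta^2,2\delta^2,\dots,1\}$, let the ordered program $A_t$ pick $r$ uniformly, sample $W_r$, and succeed if the mean is at least $t$. Choose the sample size so that the mean is within $\delta^2$ of $W_r$ with probability at least $0.9$.

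Let $|Z-c|\le5\delta$. As three quarters of the $r$ are safe, $A_t>2/3$ if $t\le f-2\varepsilon_1$, and $A_t<1/3$ if $t\ge f+2\varepsilon_1$.

The program $g_c$ picks $t$ uniformly, samples $A_t$, and succeeds if the majority of the runs do. Choose this sample size so that the majority errs with probability at most $\delta^2$ in both cases. Then $g_c$ is ordered, has polynomial size, and satisfies $|g_c-f|\le2\varepsilon_1+2\delta^2$. ∎

### A.8 Proof of Lemma 7

Put $\lambda=2C\delta\le1$. Sample $Z$, and let $\hat c$ be the multiple of $\delta$ nearest to the mean, with ties rounded down. Define
$$\Phi=\mathbb E\big[\lambda\hat c+(1-\lambda)\,g_{\hat c}\big].$$
We have $|\hat c-Z|\le\delta$ except with probability $\nu$. So $|\Phi-f|\le\lambda+C\delta^2+\nu\le4C\delta\le\varepsilon/2$.

Fix $c$ and put $I=[c-2\delta,c+2\delta]$. The program $e_c$ computes $\hat c$, clips it to $I$ to obtain $c'$, and moves to a state $t_{c'}$. With probability $\lambda$, this state tosses a constant coin of bias $c'$ to decide success. Otherwise it moves to $\mathrm{guard}(Z,I,g_{c'})$. For consecutive values of $c'$,
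$$v_p(t_{c'+\delta})-v_p(t_{c'})=2C\delta^2+(1-\lambda)\Pr[\text{mean in }I]\,\big(g_{c'+\delta}-g_{c'}\big).$$

If $|Z-c|\le3\delta$, both slab programs are within $C\delta^2$ of $f$. If not, then $\Pr[\text{mean in }I]\le\nu\le C\delta^2$. In either case the difference is non-negative, so $e_c$ is ordered by Lemma 5.

If $|Z-c|\le\delta$, then except with probability $2\nu$, no clipping occurs and the guard passes. Hence $|e_c-\Phi|\le2\nu$. ∎

### A.9 Proof of Lemma 8

For an interval $J=[\theta-16\rho,\theta+16\rho]$, we recursively construct a state whose value is close to $\Psi$ wherever $p_j\in J$. We start with $J=[0,1]$.

If $16\rho\le\gamma$, use $t_\theta$. Otherwise, recurse on the two intervals $J_\pm$ with centres $\theta\pm3\rho$ and radius $15\rho$. The radius shrinks by the factor $15/16$, so the depth is at most $11\log(1/\gamma)$. All centres lie in $[-1,2]$.

Let $t_\pm$ be the states for $J_\pm$, with error at most $e$. We construct a state for $J$ with error at most $e+3\nu$, using $O(N^2)$ new gates of slope at least $-2(e+2\nu)$. This proves the lemma. Note that $\rho>\gamma/16$ here.

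**Guards.** Let $I_\pm$ have centre $\theta\pm3\rho$ and radius $14\rho$. Put $s_\pm=\mathrm{guard}(p_j,I_\pm,t_\pm)$ and $\Psi_\pm=\Gamma_{p_j,I_\pm}(\Psi)$. Write $z=p_j-\theta$. Three facts hold.

(i) $|v_p(s_\pm)-\Psi_\pm|\le e+\nu$ on all of $R$. Indeed, either $p_j\in J_\pm$, or the guard passes with probability at most $\nu$.

(ii) $\Psi_+\le\Psi_-$ on all of $R$. For each value of the mean, moving the interval to the right can only lower the outcome in the order $0\le\Psi\le1$.

(iii) $|\Psi_+-\Psi|\le\nu$ for $-10\rho\le z\le16\rho$, and $|\Psi_--\Psi|\le\nu$ for $-16\rho\le z\le10\rho$.

**The cubic coin.** Toss $p_j$ three times, with outcomes $X_1,X_2,X_3\in\{0,1\}$. Succeed with probability
$$\frac12+\frac{300\rho^2(X_1-\theta)-(X_1-\theta)(X_2-\theta)(X_3-\theta)}{20}.$$
This number lies in $[0,1]$, because $\rho\le1/32$ and $|X_i-\theta|\le2$. The overall success probability $\varphi$ satisfies
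$$\varphi=\frac12+\frac{300\rho^2z-z^3}{20},\qquad\varphi'=\frac{3(100\rho^2-z^2)}{20}\in[-1,1].$$
The state for $J$ tosses this coin $N$ times, using one gate per toss and count. It moves to $s_+$ if the majority of the tosses succeed, and to $s_-$ otherwise.

**Slopes.** Each of these gates has slope $\varphi'\cdot\pi\cdot(v_p(s_+)-v_p(s_-))$, where $\pi\in[0,1]$ is the probability that its toss decides the majority.

If $|z|\ge10\rho$, then $\varphi'\le0$, and $v_p(s_+)-v_p(s_-)\le2(e+\nu)$ by (i) and (ii). If $|z|\le10\rho$, then $|v_p(s_+)-v_p(s_-)|\le2(e+2\nu)$ by (i) and (iii). In both cases the slope is at least $-2(e+2\nu)$. The gates of the guards are ordered.

**Value.** If $|z|\le10\rho$, both $s_+$ and $s_-$ have error at most $e+2\nu$. If $10\rho\le z\le16\rho$, then
$$\varphi-\tfrac12=z(300\rho^2-z^2)/20\ge22\rho^3.$$
So $s_+$ is chosen except with probability $\nu$, and its error is at most $e+2\nu$. The case $-16\rho\le z\le-10\rho$ is symmetric. ∎

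### A.10 Proof of Lemma 9

Let $s_i$ toss $p_{j(i)}$, with $j(i)$ arbitrary if it tosses nothing. Put $\omega_i=1+\tau(T-i+1)$. Create a gate $(i,s)$ for each $1\le i\le T$ and each $s$ that is an exit or a gate $s_l$ with $l\ge i$. Identify $(T+1,s)$ with the exit $s$. If there are many exits, let each $s_i$ have its own copies of those it can lead to; in our application this keeps the number of exits at $O(T)$.

The gate $(i,s)$ tosses $p_{j(i)}$ three times. With probability $\tau/\omega_i$, it moves to $\top$ or $\bot$ according to the first toss. Otherwise it moves to $(i+1,s')$. Here $s'$ is the successor that $s_i$ would draw from these tosses if $s=s_i$, and $s'=s$ otherwise.

By backward induction on $i$, the value of $(i,s)$ is
$$\frac1{\omega_i}\Big(v_p(s)+\tau\sum_{l\ge i}p_{j(l)}\Big).$$
The sum is the same for all successors in the next layer, so it does not contribute to the slope. The slope of $(i,s)$ is thus $\tau/\omega_i$ if $s\ne s_i$, and $(\tau+\text{slope of }s_i)/\omega_i$ if $s=s_i$. Both are non-negative. The value of $(1,s)$ differs from $v_p(s)$ by at most $\tau T$.

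The construction uses $T(T+E)$ gates, where $E$ is the number of exits. The bound $O(T^2)$ in the lemma therefore presupposes $E=O(T)$, which holds in the one place where we use it. ∎

### A.11 Proof of Theorem 2

Let $Z_j=(p_1+\dots+p_j)/d$. Each $Z_j$ has an ordered program, and $Z_0=0$ and $Z_d=Z$. For $j=d,\dots,0$ and every multiple $c\in[0,1]$ of $\gamma$, we construct a state $t_{j,c}$ such that
$$|v_p(t_{j,c})-\Phi|\le\eta_j\quad\text{wherever }|Z_j-c|\le4j\gamma.\tag{4}$$

**Base.** We have $4d\gamma=\delta/2$. Let $t_{d,c}$ be the initial state of $e_{c_0}$, where $c_0$ is a multiple of $\delta$ nearest to $c$. Lemma 7 gives (4) with $\eta_d=2\nu$.

**From $j$ to $j-1$.** Fix $c$. Let $I$ have centre $c$ and radius $(4j-3)\gamma$, and put $\Psi=\Gamma_{Z_{j-1},I}(\Phi)$. For rational $\theta$, let $c'$ be a multiple of $\gamma$ in $[0,1]$ nearest to $c+\theta/d$, and put
$$t_\theta=\mathrm{guard}(Z_{j-1},I,t_{j,c'}).$$

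Suppose that $|p_j-\theta|\le\gamma$. If $|Z_{j-1}-c|\le(4j-2)\gamma$, then $|Z_j-c'|\le4j\gamma$, and (4) applies to $t_{j,c'}$. If not, the guard passes with probability at most $\nu$. In both cases $|v_p(t_\theta)-\Psi|\le\eta_j+\nu$.

Let $t_{j-1,c}$ be the state that Lemma 8 builds from these $t_\theta$. Wherever $|Z_{j-1}-c|\le4(j-1)\gamma$, we have $|\Psi-\Phi|\le\nu$. So (4) holds for $j-1$ with
$$\eta_{j-1}=\eta_j+\big(2+33\log(1/\gamma)\big)\nu.$$

**Size and repair.** The state $t_{0,0}$ is within $\eta_0=O(d\nu\log(1/\gamma))$ of $\Phi$ on all of $R$. The states $t_{j,c}$ are shared rather than copied. So the induction adds $T=N^2(d/\gamma)^{O(1)}$ gates in total. They form no cycle and have slope at least $-2\eta_0$. Their exits are the sinks and the initial states of the $1/\delta+1$ ordered programs $e_c$, so there are $O(T)$ exits.

Put $\tau=\varepsilon/(4T)$. As $\eta_0$ decays exponentially in $N$, while $T$ grows polynomially, some odd $N$ that is polynomial in $1/\gamma$ and $1/\varepsilon$ gives both $\nu\le C\delta^2$ and $2\eta_0\le\tau$.

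Apply Lemma 9, and take the replacement of $t_{0,0}$ as the initial state. All slopes of the resulting program are non-negative on $R$. Its solution function differs from $f$ on $R$ by at most
$$\varepsilon/2+\eta_0+\tau T\le\varepsilon .$$

We can choose $1/\delta$ polynomial in $\|\mathcal M\|$, $1/a$ and $1/\varepsilon$. All gates are then given explicitly by rationals of polynomial length, so the program can be constructed in polynomial time. Unfolding it by Lemma 5 gives the required simple pMC. ∎
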